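# A Sharp Resolution Limit for Masking Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generative imputation models can be trained by masking their output and matching it to incomplete data with optimal transport. We determine how much of the complete distribution this loss controls in high dimension. Let each entry of a record in $[0,1]^d$ be replaced by zero independently with probability $p$, and let $\sigma_c^2=1/\ln(1/p)$. If two distributions are smoothed by Gaussian noise of level $\sigma>\sigma_c$, their 2-Wasserstein distance is at most a constant times that of their masked versions, and the constant does not depend on $d$. If $\sigma<\sigma_c$, the masked distance can be exponentially small while the smoothed distance has order $\sqrt d$. The same argument shows that one finite channel dominates another in transport distance, uniformly in dimension, exactly when it is less noisy. For data of low intrinsic dimension, we remove the smoothing and find the optimal Hölder exponent.

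## I. Introduction

Records in medicine, commerce and the sciences often have missing entries. A popular remedy is to fit a generative model to the incomplete records and draw the missing values from it [1]–[4]. The complete distribution is never seen, so the model is compared with the data after masking. Wu et al. [1] make this comparison with a *masking optimal transport* loss, and argue that minimizing it preserves the underlying distribution.

Two obstacles stand in the way of a quantitative guarantee. First, a record with $d$ features and missing rate $p$ is complete with probability $(1-p)^d$. Arguments that invert the masking therefore lose a factor exponential in $d$. Second, transport inequalities usually come from couplings. A coupling of two masked records does not say how to couple their missing entries.

In this paper, we find the exact resolution at which the loss controls the complete distribution. We avoid both obstacles by comparing relative entropies against every reweighting of the model, which turns out to be enough to bound a transport distance. Our contributions are as follows.

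- We prove that masking optimal transport dominates the Gaussian-smoothed Wasserstein distance above the noise variance $1/\ln(1/p)$, with a dimension-free constant and no regularity assumption. Below that variance it gives no dimension-free control (Theorem 1).
- We characterize the less noisy order of information theory by dimension-free transport domination. This settles the corresponding question for every memoryless corruption of categorical data (Theorem 2).
- We find the threshold for a loss that also uses the mask, and show that no method can improve on it (Theorem 3).
- For low-dimensional data and an arbitrary model, we bound the unsmoothed distance with the optimal exponent (Theorem 4).

Section II gives the background, and Section III states the main theorem. Section IV develops the general comparison, and Section V applies it to missing data. Section VI treats low-dimensional data, and Section VII concludes.

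## II. Background

### A. Existing Results

Among generative methods, AmbientGAN [3] and MisGAN [4] come with proofs that the masked distribution identifies a discrete complete distribution. The sample bound in [3] is exponential in $d$. Muzellec et al. [5] impute by matching batches with optimal transport. Bleistein et al. [6] correct Gaussian transport costs and linear Monge maps for missingness, and estimate entropic transport through matrix completion. Basteri et al. [7] give rates for learning the observable marginals. We know of no earlier dimension-free comparison of masked and complete transport distances for general distributions.

In information theory, Körner and Marton [8] introduced the less noisy order and gave it coding interpretations. Samorodnitsky [9] and Polyanskiy and Wu [10] bound the information in a noisy record by that in an erased one. Makur and Polyanskiy [11] characterize the order by the $\chi^2$-divergence. These results are the closest to ours. They concern divergences, which may be infinite when the transport loss is arbitrarily small. We also use the transport inequalities of Talagrand [12] and Marton [13], the transport continuity of entropy [14], and the shifted composition idea of Altschuler and Chewi [15]. Our counterexamples adapt wiretap codes [16] and soft covering [17].

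Finally, population recovery [18]–[20] estimates the probabilities of binary strings from erased or noisy copies. Section VI borrows its use of linear estimators, and the halving idea of [18].

### B. Problem Definition

Let $\mu$ be the law of a complete record and $\nu$ the law of a generated one. The mask $m\in\{0,1\}^d$ is independent of the record. Its entries are independent and equal to $0$ with probability $p\in(0,1)$. We write $q=1-p$.

A *channel* is a Markov kernel acting on one feature. We write $\mu\mathsf V$ for the law obtained by applying a channel $\mathsf V$ independently to every feature. Table I lists the other symbols.

**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $N$ | a standard Gaussian variable or vector |
| $\mathsf Z$ | zero filling: output $x$ with probability $q$, otherwise $0$ |
| $\mathsf E$ | erasure: output $x$ with probability $q$, otherwise $*$ |
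| $\mathsf G_\sigma$ | smoothing: output $x+\sigma N$ |
| $D$, $\chi^2$, $\mathrm{TV}$ | relative entropy, $\chi^2$-divergence, total variation |
| $W_2$ | Euclidean 2-Wasserstein distance |
| $\bar d$ | least expected fraction of differing entries over all couplings |

**Definition 1 (Masking optimal transport).** $\mathrm{OT}^{m}(\mu,\nu)=W_2^2(\mu\mathsf Z,\nu\mathsf Z)$.

This is the population form of [1, Definition 2], with masks independent of the generated values, as in the product measures used there.

**Example 1.** Let $\mu$ and $\nu$ be uniform on the points of $\{0,1\}^d$ of even and odd weight. Their marginals agree on every proper subset of features. Hence $\mathrm{OT}^m(\mu,\nu)\le q^d$, although $W_2(\mu,\nu)=1$.

So the loss misses fine structure. Our problem is to decide for which $\sigma$ it controls the smoothed distance $W_2(\mu\mathsf G_\sigma,\nu\mathsf G_\sigma)$ of [21], uniformly in $d$.

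## III. Overview of the Main Result

**Theorem 1.** Let $\sigma_c^2=1/\ln(1/p)$.

(a) If $\sigma>\sigma_c$, then for every $d$ and all laws $\mu,\nu$ on $[-1,1]^d$,
$$
\max\Big\{W_2^2(\mu\mathsf G_\sigma,\nu\mathsf G_\sigma),\ 2\sigma^2D(\mu\mathsf G_\sigma\|\nu\mathsf G_\sigma)\Big\}\le \frac{4(1+\sigma^{-2})}{q\,(1-pe^{1/\sigma^2})}\,\mathrm{OT}^m(\mu,\nu).
$$

(b) If $\sigma=\sigma_c$, then for the same laws,
$$
d^{-1}W_2^2(\mu\mathsf G_\sigma,\nu\mathsf G_\sigma)\le C_p\big(d^{-1}\mathrm{OT}^m(\mu,\nu)\big)^{2/3}.
$$

(c) If $0<\sigma<\sigma_c$, there is $c>0$ with the following property. For all large $d$ there are laws $\mu,\nu$ on $\{0,1\}^d$, with $\mu$ a product law, such that
$$
\mathrm{OT}^m(\mu,\nu)\le e^{-cd},\qquad W_2^2(\mu\mathsf G_\sigma,\nu\mathsf G_\sigma)\ge cd .
$$

The threshold is about $0.66$ at $p=0.1$ and $1.20$ at $p=0.5$. By scaling, centering the features in $[-\frac12,\frac12]$ before masking halves it.

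The entropy bound in (a) also applies to multiple imputation. For any fixed set of observed features, the chain rule gives the same bound on the average relative entropy between the two smoothed conditional laws of the whole missing block.

The bounds can be expressed through the training objective of [1], the masking Sinkhorn divergence $\mathcal S_m$ with batch size $n$ and regularization $\lambda$. Averaging optimal batch plans gives a coupling of $\mu\mathsf Z$ and $\nu\mathsf Z$. Every plan has entropy at most $2\ln n$, and the identity plan has entropy $\ln n$. Hence $\mathrm{OT}^m\le\frac12\mathbb E\mathcal S_m+\lambda\ln n$, although this upper bound need not vanish at $\nu=\mu$.

We prove Theorem 1 in two stages. Section IV reduces both directions to a question about a single feature, and Section V answers that question.

## IV. From Relative Entropy to Transport

### A. The Transfer Inequality

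**Definition 2 (Less noisy order [8]).** For channels with the same inputs, $\mathsf V\succeq\mathsf T$ means that $D(P\mathsf T\|Q\mathsf T)\le D(P\mathsf V\|Q\mathsf V)$ for all laws $P,Q$ of one feature.

The next lemma is known [10], [11]. We include the proof because our alphabets may be continuous.

**Lemma 1.** (i) If $\chi^2(P\mathsf T\|Q\mathsf T)\le\chi^2(P\mathsf V\|Q\mathsf V)$ for all $P,Q$, then $\mathsf V\succeq\mathsf T$.

(ii) If $\mathsf V\succeq\mathsf T$, then $D(\mu\mathsf T\|\nu\mathsf T)\le D(\mu\mathsf V\|\nu\mathsf V)$ in every dimension.

*Proof.* Part (i) follows from the identity
$$
D(P\|Q)=\int_0^1\chi^2\big(P\,\|\,(1-u)P+uQ\big)\,\frac{du}{u}.
$$
For (ii), replace $\mathsf T$ by $\mathsf V$ in one feature at a time. By the chain rule, the divergence equals that of the other outputs $y$, plus the average of $D(P_y\mathsf T\|Q_y\mathsf T)$. Here $P_y$ and $Q_y$ are the conditional laws of the chosen input given $y$. The replacement leaves the first term unchanged and cannot decrease the second. $\square$

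A small relative entropy does not imply a small transport distance. The following inequality is stronger, because its logarithm lies inside the integral over $\nu$. To use it, we only need the noise to be concentrated, and $\nu$ can be arbitrary.

**Proposition 1.** Let $\mathsf V\succeq\mathsf T$. Take any random pair with $X\sim\nu$ and $Y\sim\mu\mathsf V$, and put
$$
J=\mathbb E\,D\big(\mathrm{Law}(Y\mid X)\,\|\,\delta_X\mathsf V\big).
$$
Then $D(\mu\mathsf T\|\nu\mathsf T)\le J$, and every bounded measurable $F$ satisfies
$$
\int F\,d(\mu\mathsf T)\le\int\ln\Big(\int e^F\,d(\delta_x\mathsf T)\Big)\nu(dx)+J. \tag{1}
$$
Consequently:

- if $\mathsf T=\mathsf G_\sigma$, then $W_2^2(\mu\mathsf T,\nu\mathsf T)\le2\sigma^2J$;
- if $\mathsf T$ has finitely many outputs, then $\bar d(\mu\mathsf T,\nu\mathsf T)\le\sqrt{J/(2d)}$.

*Proof.* For any law $\nu'$, Lemma 1, data processing and the chain rule give
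$$
D(\mu\mathsf T\|\nu'\mathsf T)\le D(\mu\mathsf V\|\nu'\mathsf V)\le D(\nu\|\nu')+J. \tag{2}
$$
Taking $\nu'=\nu$ proves the first claim.

Next, put $H(x)=\int e^F d(\delta_x\mathsf T)$ and $z=\int H^{-1}d\nu$, and choose $d\nu'=d\nu/(zH)$. Then
$$
\int e^F d(\nu'\mathsf T)=\frac1z,\qquad D(\nu\|\nu')=\int\ln H\,d\nu+\ln z .
$$
By the Donsker–Varadhan formula, the left side of (2) is at least $\int F\,d(\mu\mathsf T)+\ln z$. Cancelling $\ln z$ gives (1).

Let $\mathsf T=\mathsf G_\sigma$, and take bounded continuous $F,f$ with $F(y)-f(y')\le\|y-y'\|^2/(2\sigma^2)$. Talagrand's inequality [12] states that $W_2^2(\rho,\gamma)\le2\sigma^2D(\rho\|\gamma)$ for $\gamma=\delta_x\mathsf G_\sigma$ and every law $\rho$. Therefore
$$
\ln\int e^Fd\gamma=\sup_\rho\Big[\int F\,d\rho-D(\rho\|\gamma)\Big]\le\int f\,d\gamma .
$$
By (1), $\int F\,d(\mu\mathsf T)-\int f\,d(\nu\mathsf T)\le J$. Kantorovich duality gives the bound on $W_2$.

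Finally, let $F$ be 1-Lipschitz for the Hamming distance. The bounded differences inequality gives $\ln\int e^{uF}d(\delta_x\mathsf T)\le u\int F\,d(\delta_x\mathsf T)+u^2d/8$. Apply (1) to $uF$, optimize over $u>0$, and use duality again. $\square$

### B. Failure Outside the Order

When the order fails for one feature, a random code amplifies the failure.

**Proposition 2.** Let $\mathsf V$ have finite input and output alphabets. Let $\mathsf T$ have the same inputs, and either have finitely many outputs or be $\mathsf G_\sigma$ on the inputs $\{0,1\}$. Suppose that $\mathsf V\not\succeq\mathsf T$.

Then there is $c>0$ such that, for all large $d$, some product law $\mu$ and some law $\nu$ satisfy $\mathrm{TV}(\mu\mathsf V,\nu\mathsf V)\le e^{-cd}$ and, in the two respective cases,
$$
\bar d(\mu\mathsf T,\nu\mathsf T)\ge c\qquad\text{or}\qquad W_2^2(\mu\mathsf T,\nu\mathsf T)\ge cd .
$$

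*Proof.* We first construct the two laws. Choose $P,Q$ with $D(P\mathsf T\|Q\mathsf T)>D(P\mathsf V\|Q\mathsf V)$. Let $U$ be Bernoulli with mean $\varepsilon$. Draw an input from $P_1=P$ if $U=1$, and from $P_0=Q$ otherwise. Its law is $\pi=\varepsilon P+(1-\varepsilon)Q$. The mutual informations between $U$ and the two outputs satisfy
$$
I_{\mathsf V}\le\varepsilon D(P\mathsf V\|Q\mathsf V),\qquad I_{\mathsf T}\ge\varepsilon D(P\mathsf T\|\pi\mathsf T).
$$
By lower semicontinuity, $I_{\mathsf V}<I_{\mathsf T}$ for small $\varepsilon$. Fix such an $\varepsilon$, and numbers $I_{\mathsf V}<R'<R<I_{\mathsf T}$. Draw $M=\lceil e^{Rd}\rceil$ words $w\in\{0,1\}^d$ whose letters are independent copies of $U$, and set
$$
\mu=\pi^{\otimes d},\qquad \nu=\frac1M\sum_w P_{w_1}\otimes\dots\otimes P_{w_d}.
$$

Next, we compare the $\mathsf V$-outputs. The density of $\nu\mathsf V$ with respect to $\mu\mathsf V$ is the average over the words of
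$$
L(w,y)=\prod_i \frac{P_{w_i}\mathsf V(y_i)}{\pi\mathsf V(y_i)} .
$$
Split $L$ according to whether it exceeds $e^{R'd}$. Bounding the large part by its mean and the small part by its variance gives
$$
\mathbb E\|\nu\mathsf V-\mu\mathsf V\|_1\le2\Pr\{\ln L>R'd\}+\sqrt{e^{R'd}/M}.
$$
The probability refers to a word and its own output. There $\ln L$ is a sum of $d$ bounded independent terms of mean $I_{\mathsf V}$, so both terms are exponentially small.

Finally, we compare the $\mathsf T$-outputs. Let $g(u,\cdot)$ be the log-density of $P_u\mathsf T$ with respect to $\pi\mathsf T$. Its mean $\bar g$ under the joint law of $U$ and the output is $I_{\mathsf T}>R$. In the Gaussian case, $\partial_yg$ is $\sigma^{-2}$ times a difference of posterior means, so $|\partial_yg|\le\sigma^{-2}$. In the finite case, replace $g$ by the bounded function $\ln((1-\kappa)e^g+\kappa)$, with $\kappa$ so small that still $\bar g>R$. In both cases $\int e^{g(u,\cdot)}d(\pi\mathsf T)=1$.

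The function $F(y)=\max_w\sum_i g(w_i,y_i)$ is Lipschitz for the $\ell_1$ or Hamming distance, with a constant independent of $d$. By Jensen's inequality, $\int F\,d(\mu\mathsf T)\le\ln M$. On the other hand,
$$
\frac1d\int F\,d(\nu\mathsf T)\ge\frac1{Md}\sum_{w,i}\int g(w_i,\cdot)\,d(P_{w_i}\mathsf T),
$$
and the right side tends to $\bar g$ in probability. Thus the transport cost in $\ell_1$ or Hamming distance is at least a constant times $d$. In the Gaussian case, use $\|\cdot\|_1\le\sqrt d\,\|\cdot\|_2$. By Markov's inequality, one choice of words satisfies both conclusions. $\square$

### C. A Transport Characterization of the Order

**Theorem 2.** For channels $\mathsf V,\mathsf T$ with finite alphabets and the same inputs, the following are equivalent.

1. $\mathsf V\succeq\mathsf T$.
2. There is $C$ such that, in every dimension, $\bar d(\mu\mathsf T,\nu\mathsf T)\le C\sqrt{\delta\ln(e/\delta)}$, where $\delta=\bar d(\mu\mathsf V,\nu\mathsf V)$.
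3. For sequences of laws with $d\to\infty$, $\mathrm{TV}(\mu\mathsf V,\nu\mathsf V)\to0$ implies $\bar d(\mu\mathsf T,\nu\mathsf T)\to0$.

The exponent $1/2$ cannot be improved in general.

*Proof.* Statement 2 implies 3 because $\bar d\le\mathrm{TV}$. Statement 3 implies 1 by Proposition 2.

Assume 1. Let $\mathcal X$ be the input alphabet of $\mathsf V$, and $\mathcal Y$ its set of possible outputs. Put $v=\min_y\max_x\mathsf V(y|x)>0$. Draw $X'\sim\nu$ and its $\mathsf V$-output $Y'$, and couple $Y\sim\mu\mathsf V$ optimally with $Y'$.

Set $X_i=X_i'$ where $Y_i=Y_i'$. Elsewhere, choose $X_i$ with $\mathsf V(Y_i|X_i)\ge v$. The law $\tilde\nu$ of $X$ satisfies $\bar d(\tilde\nu\mathsf T,\nu\mathsf T)\le\delta$. Write $\mathrm H$ for Shannon entropy and $h_2$ for binary entropy. The pair $(X,Y)$ has
$$
\begin{aligned}
J&=-\mathbb E\sum_i\ln\mathsf V(Y_i|X_i)-\mathrm H(Y|X)\\
&\le \mathrm H(Y'|X')-\mathrm H(Y|X)+\delta d\ln(1/v)\\
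&\le \mathrm H(X|X')+\mathrm H(Y'|Y)+\delta d\ln(1/v)\\
&\le d\big[2h_2(\delta)+\delta\ln(|\mathcal X||\mathcal Y|/v)\big].
\end{aligned}
$$
The last line follows by describing the mismatched positions and their symbols. Proposition 1, applied to $\mu$ and $\tilde\nu$, now gives 2.

For sharpness, let $\mathsf V=\mathsf E$, and let $\mathsf T$ flip a bit with probability $(1-\sqrt q)/2$. Then $\mathsf V\succeq\mathsf T$ [10]. The laws of Example 1 have $\delta\le q^d/d$. Testing the parity gives $\bar d(\mu\mathsf T,\nu\mathsf T)\ge q^{d/2}/d$. $\square$

## V. The Critical Noise Level

### A. Zero Filling

To pass from a quadratic cost to relative entropy, we add a little noise after masking. Above $\sigma_c$, the resulting channel is still less noisy than $\mathsf G_\sigma$.

For a bounded $\psi$ and $s^2=t\sigma^2$ with $0<t<1$, write
$$
F(x)=\mathbb E\psi(x+\sigma N),\qquad F_s(x)=\mathbb E\psi\big(x+\sqrt{\sigma^2-s^2}\,N\big).
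$$
We use two standard facts:
$$
\chi^2(P\|Q)=\sup_\psi\frac{(\int\psi\,dP-\int\psi\,dQ)^2}{\operatorname{Var}_Q\psi}, \tag{3}
$$
$$
\operatorname{Var}F_s(x+sN)\le t\operatorname{Var}\psi(x+\sigma N). \tag{4}
$$
The second follows by expanding $\psi$ in Hermite polynomials.

**Proposition 3.** Let $b=\sigma^{-2}$, and suppose that $g=1-pe^b>0$. Put $t=qg/(4(1+b))$. On the inputs $[-1,1]$, the channel $\mathsf V:x\mapsto mx+sN$ satisfies $\mathsf V\succeq\mathsf G_\sigma$.

*Proof.* Given $\psi$, define the inverse probability estimator
$$
\varphi(y)=F(0)+\frac{F_s(y)-F(0)}{q}.
$$
Then $\mathbb E\varphi(mx+sN)=F(x)$ for every $x$. We show that its variance is at most $v=\operatorname{Var}\psi(x+\sigma N)$. The law of total variance then gives the same comparison for every random input, and (3) and Lemma 1 finish the proof.

Conditioning on $m$,
$$
\operatorname{Var}\varphi=\frac pq\big(F(x)-F(0)\big)^2+\frac1q\operatorname{Var}F_s(x+sN)+\frac p{q^2}\operatorname{Var}F_s(sN). \tag{5}
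$$
Subtract a constant from $\psi$ so that $F(x)=0$, and work in $L^2(\mathcal N(x,\sigma^2))$. Let $\ell_u$ and $\ell$ be the densities of $\mathcal N(u,\sigma^2-s^2)$ and $\mathcal N(0,\sigma^2)$ with respect to this measure. Then $\|\psi\|^2=v$, $F_s(u)=\langle\psi,\ell_u\rangle$, $F(0)=\langle\psi,\ell-1\rangle$ and $\mathbb E\ell_{sN}=\ell$. Gaussian integration gives
$$
\|\ell\|^2=e^{bx^2},\qquad
\|\ell_u\|^2=\frac{e^{b(u-x)^2/(1+t)}}{\sqrt{1-t^2}},\qquad
\mathbb E\|\ell_{sN}\|^2=\frac{e^{bx^2/(1-t)}}{1-t}.
$$

We bound the three terms of (5) in turn. By Cauchy–Schwarz, the first is at most $\frac pq(e^b-1)v=(1-g/q)v$. By (4), the second is at most $tv/q\le gv/(4q)$. For the third,
$$
\operatorname{Var}F_s(sN)\le v\,\mathbb E\|\ell_{sN}-\ell\|^2\le ve^b(e^{\omega}-1),
$$
where
$$
\omega=\frac{bt}{1-t}-\ln(1-t)\le\frac{(1+b)t}{1-t}\le\frac{qg}3 .
$$
Hence $e^\omega-1\le qg/2$. Since $pe^b<1$, the third term is at most $gv/(2q)$. The sum of the three terms is at most $v$. $\square$

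*Proof of Theorem 1.* (a) Take $\mathsf V$ from Proposition 3. Draw $X\sim\nu$ and put $Y'=m\odot X$, the entrywise product. Given $Y'$, draw $Y_0\sim\mu\mathsf Z$ from an optimal coupling, and let $Y=Y_0+sN$. Then $Y\sim\mu\mathsf V$.

Given $X$, the law of $Y$ is a mixture of the Gaussians $\mathcal N(Y_0,s^2I)$, and $\delta_X\mathsf V$ is the corresponding mixture of $\mathcal N(Y',s^2I)$. By joint convexity of $D$,
$$
J\le\frac{\mathbb E\|Y_0-Y'\|^2}{2s^2}=\frac{\mathrm{OT}^m(\mu,\nu)}{2t\sigma^2}. \tag{6}
$$
Proposition 1 gives (a) with the constant $1/t$.

(b) Put $\delta^2=\mathrm{OT}^m/d\le4$. For $0<u\le2$, part (a) holds at $\sigma_c+u$ with a constant at most $C_p/u$. Moreover, $W_2(\rho\mathsf G_{\sigma_c},\rho\mathsf G_{\sigma_c+u})\le u\sqrt d$ for every law $\rho$. Therefore
$$
d^{-1/2}W_2(\mu\mathsf G_{\sigma_c},\nu\mathsf G_{\sigma_c})\le\delta\sqrt{C_p/u}+2u .
$$
Take $u=\delta^{2/3}$, or let $u\to0$ if $\delta=0$.

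(c) Let $Q=\delta_1$ and $P=(1-u)\delta_1+u\delta_0$. As $u\to0$,
$$
D(P\mathsf G_\sigma\|Q\mathsf G_\sigma)\sim\frac{u^2}2\big(e^{1/\sigma^2}-1\big),\qquad
D(P\mathsf Z\|Q\mathsf Z)\sim\frac{u^2}2\Big(\frac1p-1\Big).
$$
For $\sigma<\sigma_c$ the first is larger, so $\mathsf Z\not\succeq\mathsf G_\sigma$ on $\{0,1\}$. Apply Proposition 2 and $\mathrm{OT}^m\le d\cdot\mathrm{TV}(\mu\mathsf Z,\nu\mathsf Z)$, decreasing $c$ if necessary. $\square$

### B. Using the Mask

Zero filling confuses a missing entry with a true zero. This can be avoided by transporting only between records with the same mask. Let $S$ be the random set of observed features, let $\mu_S$ be the marginal on $S$, and define
$$
\mathrm{OT}^{\rm pat}(\mu,\nu)=\mathbb E_S\,W_2^2(\mu_S,\nu_S).
$$
Clearly $\mathrm{OT}^m\le\mathrm{OT}^{\rm pat}\le qW_2^2(\mu,\nu)$. The next theorem reverses the second inequality after smoothing.

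**Theorem 3.** Let $\eta=\mathbb E\tanh^2(a^2+aN)$ with $a=1/(2\sigma)$. If $q>\eta$, then all laws on $[0,1]^d$ satisfy
$$
W_2^2(\mu\mathsf G_\sigma,\nu\mathsf G_\sigma)\le\frac{1-\eta}{q-\eta}\,\mathrm{OT}^{\rm pat}(\mu,\nu).
$$
If $q<\eta$, then for some $c>0$ and all large $d$ there are laws on $\{0,1\}^d$ with $\mathrm{TV}(\mu\mathsf E,\nu\mathsf E)\le e^{-cd}$ and $W_2^2(\mu\mathsf G_\sigma,\nu\mathsf G_\sigma)\ge cd$.

*Proof.* First, we identify $\eta$ as the best constant in
$$
\operatorname{Var}F(X)\le\eta\operatorname{Var}\psi(X+\sigma N)
$$
over all $\psi$ and all random $X\in[0,1]$. This constant is the $\chi^2$ contraction coefficient of the channel, which equals its supremum over two-point inputs [22]. For two points with weights $w,1-w$ and output densities $f_0,f_1$, it is
$$
1-\int\frac{f_0f_1}{wf_0+(1-w)f_1}.
$$
This is concave in $w$ and symmetric about $1/2$. At $w=1/2$ it equals $\mathbb E\tanh^2(a'^2+a'N)$, where $2\sigma a'$ is the distance between the points. By data processing it increases with $a'$. So the maximum is $\eta$, attained by the uniform law on $\{0,1\}$.

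Now let $q>\eta$ and $t=(q-\eta)/(1-\eta)$. Write $v=\operatorname{Var}\psi(X+\sigma N)$. By (4) and total variance,
$$
\operatorname{Var}F_s(X+sN)\le\operatorname{Var}F(X)+t\big(v-\operatorname{Var}F(X)\big)\le qv .
$$
By (3), $\chi^2(P\mathsf G_\sigma\|Q\mathsf G_\sigma)\le q\,\chi^2(P\mathsf G_s\|Q\mathsf G_s)$. The right side is the $\chi^2$-divergence after the channel $\mathsf V$ that applies $\mathsf G_s$ and then $\mathsf E$. Thus $\mathsf V\succeq\mathsf G_\sigma$. Carrying out the construction in (6) separately for each $S$ gives $J\le\mathrm{OT}^{\rm pat}/(2t\sigma^2)$. Proposition 1 proves the inequality.

Finally, let $q<\eta$, let $Q$ be uniform on $\{0,1\}$, and let $P\to Q$. Then $D(P\mathsf G_\sigma\|Q\mathsf G_\sigma)/D(P\|Q)\to\eta$, whereas $D(P\mathsf E\|Q\mathsf E)=qD(P\|Q)$. Proposition 2 applies. $\square$

As $\sigma\to\infty$, the constant tends to $1/q$, which is the exact ratio for two point masses. When $q<\eta$, any method needs exponentially many incomplete records to distinguish the two laws, whatever loss it uses.

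## VI. Low-Dimensional Data

Smoothing is unnecessary when the data have low intrinsic dimension, even if the model does not. Here we shift the features to $[1,2]$, so that a zero always means a missing entry. Put $\alpha=\log_2(1/q)$. Constants $C$ depend only on $k$ and $q$.

**Theorem 4.** Let $k\alpha>2$ and $\Lambda\ge1$. Let $\mu$ be a law on $[1,2]^d$ whose support can be covered by $(\Lambda/r)^k$ cubes of side $r$, for every $r\in(0,1]$. For every law $\nu$ on $[1,2]^d$ with $0<\mathrm{OT}^m(\mu,\nu)\le1/4$,
$$
W_2^2(\mu,\nu)\le C\Lambda^2d^3\Big(\mathrm{OT}^m\ln\frac1{\mathrm{OT}^m}\Big)^{2/(2+k\alpha)} .
$$
Any larger exponent requires a prefactor exponential in $d$.

The proof uses a test function that is unbiased on the support of the data and negative in mean elsewhere. We begin with a scalar inequality.

**Lemma 2.** For each $s\in[0,1]$ there is $\tau\in[0,p]$ such that
$$
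\tau^2/p+\max\big\{(1-\tau)^2(1+s)^\alpha,\ (1+\tau)^2(1-s)^\alpha\big\}\le1 . \tag{7}
$$

*Proof.* At $\tau=p$, the first term of the maximum satisfies (7) for all $s$, since $p+q^22^\alpha=1$. Define $v_0$ by $\tanh(\alpha v_0/2)=p$.

For $s=\tanh v$ with $v\le v_0$, choose $\tau=\tanh(\alpha v/2)$. The two terms of the maximum are then equal, and (7) becomes
$$
\Phi(v):=1-\cosh^{-\alpha}v-\frac qp\sinh^2\frac{\alpha v}2\ge0 .
$$
The derivative $\Phi'$ has the sign of $2p/q-\sinh(\alpha v)\cosh^\alpha v/\tanh v$, which is decreasing. So the minimum of $\Phi$ on $[0,v_0]$ is at an endpoint. We have $\Phi(0)=0$, and $\Phi(v_0)\ge0$ by the first sentence.

For larger $s$, keep $\tau=p$. The second term of the maximum only decreases. $\square$

**Proposition 4.** Let $\Sigma$ be finite, let $A\subset\Sigma^d$ have $K\ge1$ points, and let $h:A\to[-1,1]$. Write $\mathbb E_z$ for expectation under $\delta_z\mathsf E$, and put $B=4/q^2$. There is a function $\varphi$ such that
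$$
\mathbb E_z\varphi=h(z)\ \ (z\in A),\qquad \mathbb E_z\varphi\le-1\ \ (z\notin A),\qquad \mathbb E_z\varphi^2\le BK^\alpha\ \ (z\in\Sigma^d).
$$

*Proof.* We use induction on $d$. For $d=0$, take $\varphi=h$.

For $d\ge1$, let $A_b=\{z':(b,z')\in A\}$, and let $A_o$ be a largest slice. Put $s=\max\{0,2|A_o|/K-1\}$. Then $|A_o|\le K(1+s)/2$, and every other slice has at most $K(1-s)/2$ points. Take $\tau$ from Lemma 2. Put $c_o=1-\tau$, and $c_b=1+\tau$ for $b\ne o$.

On $A'=\bigcup_bA_b$, let $g$ equal $h(o,\cdot)$ on $A_o$ and $-1$ elsewhere. Let $\varphi'$ be the function given by induction for $(A',g)$. For nonempty $A_b$, let $\varphi_b/c_b$ be the function given for $A_b$ and $(h(b,\cdot)-\tau g)/c_b$, whose values lie in $[-1,1]$. For empty $A_b$, let $\varphi_b=-c_b$. Define
$$
\varphi(*,y')=\frac{\tau\varphi'(y')}{p},\qquad\varphi(b,y')=\frac{\varphi_b(y')}{q}.
$$

At $z=(b,z')$, the mean is $\tau\mathbb E_{z'}\varphi'+\mathbb E_{z'}\varphi_b$. This equals $h(z)$ on $A$. Off $A$, we have $\mathbb E_{z'}\varphi_b\le-c_b$ and $\mathbb E_{z'}\varphi'\le1$, and also $\mathbb E_{z'}\varphi'\le-1$ when $b=o$. So the mean is at most $-1$.

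For nonempty $A_b$, the second moment is at most $B(\tau^2K^\alpha/p+c_b^2|A_b|^\alpha/q)$. This is at most $BK^\alpha$, by (7) and $q=2^{-\alpha}$. For empty $A_b$, it is at most $pBK^\alpha+4/q\le BK^\alpha$. $\square$

*Proof of Theorem 4.* Put $\Delta=\sqrt{\mathrm{OT}^m}$ and $a=k\alpha/2>1$. We compare the laws on one random grid, and then sum over scales.

Let $\xi$ be uniform on $[0,1]^d$ and let $r=2^{-j}$. Cut space along the hyperplanes $x_i\in\xi_i+r\mathbb Z$. Let $K_\xi$ be the number of cells that meet the support of $\mu$. Let $T_j$ be the sum over cells of $|\mu(\text{cell})-\nu(\text{cell})|$.

First, we count cells. A random shift is used for the same purpose in [23]. Cover the support by $(\Lambda d/r)^k$ cubes of side $r/d$. Each meets at most $\prod_i(1+\zeta_i)$ cells, where the $\zeta_i$ are independent Bernoulli variables of mean $1/d$. Every moment of this product is bounded uniformly in $d$, even after conditioning on one $\xi_i$. Hence
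$$
\mathbb E\big[K_\xi^{\alpha/2}\mid\xi_i\big]\le C(\Lambda d/r)^a. \tag{8}
$$

Next, we bound $T_j$. Apply Proposition 4 to the occupied cells, with $h$ the sign of $\mu(\text{cell})-\nu(\text{cell})$. Reading zeros as erasures gives a function $\varphi_\xi$ of a masked record. Let $(Y,Y')$ be an optimal coupling of $\mu\mathsf Z$ and $\nu\mathsf Z$, independent of $\xi$. Adjoin complete records $X\sim\mu$ and $X'\sim\nu$ of which they are the masked versions. Then
$$
T_j\le\mathbb E\big[\varphi_\xi(Y)-\varphi_\xi(Y')\mid\xi\big].
$$
Put $R=\min\{1,\|Y-Y'\|\}$. The difference vanishes unless both $X$ and $X'$ lie within distance $R$ of a grid hyperplane. This includes the case of different masks, where $R=1$. Define
$$
M_u=\mathbb E_\xi\big[|\varphi_\xi(Y)|\,\mathbf 1\{X\text{ is within }u\text{ of a grid hyperplane}\}\big].
$$
For each coordinate, this event has probability at most $2u/r$. Minkowski's inequality conditionally on $X$, Proposition 4 and (8) give
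$$
(\mathbb EM_u^2)^{1/2}\le u\Gamma,\qquad\Gamma=C(\Lambda d/r)^{1+a}.
$$
Sum over $u=2^l\Delta$ with $1\le l\le\lceil\log_2(1/\Delta)\rceil$. By Cauchy–Schwarz and $\mathbb ER^2\le\Delta^2$,
$$
\mathbb EM_R\le\Gamma\Delta+\Gamma\sum_uu\sqrt{\Pr\{u/2<R\le u\}}\le C\Gamma\tilde\Delta,
$$
where $\tilde\Delta=\Delta\sqrt{\ln(1/\Delta)}$. The same bound holds for $(X',Y')$, because Proposition 4 controls the second moment at every point. Therefore $\mathbb ET_j\le C(\Lambda d2^j)^{1+a}\tilde\Delta$.

Finally, we sum over scales. The grids are nested, so the multiscale transport bound [24, Proposition 1] gives, for every $L\ge1$,
$$
W_2^2(\mu,\nu)\le d\,4^{-L}+d\sum_{j=1}^L4^{1-j}\,\mathbb ET_j
\le d\,4^{-L}+Cd(\Lambda d)^{1+a}2^{L(a-1)}\tilde\Delta .
$$
Put $\varepsilon=\Lambda d\tilde\Delta^{1/(1+a)}$. If $\varepsilon<1$, choose $2^{-L}\in[\varepsilon/2,\varepsilon]$ to obtain $W_2^2\le Cd\varepsilon^2$. If $\varepsilon\ge1$, this bound follows from $W_2^2\le d$. It is the stated inequality.

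For optimality, move Example 1 to $\{1,1+\varepsilon\}^d$, now with $\varepsilon=2^{-d/k}$. The covering condition holds with $\Lambda=1$. We have $W_2^2=\varepsilon^2$ and $\mathrm{OT}^m\le q^d\varepsilon^2=\varepsilon^{2+k\alpha}$. A larger exponent thus needs a prefactor that grows like a positive power of $2^{d/k}$. $\square$

## VII. Conclusion

In this paper, we determine the resolution of masking optimal transport. Uniformly in dimension, it controls the complete distribution after Gaussian smoothing of variance at least $1/\ln(1/p)$, and after no smaller smoothing. The threshold comes from a general link between the less noisy order and transport distances. For low-dimensional data, smoothing can be replaced by a sharp Hölder exponent.

Our results concern population losses and entries that are missing independently, completely at random. We do not know whether the exponent $2/3$ at the critical noise level is optimal, or what the exponent in Theorem 4 is when $k\alpha\le2$. Dependent masks also remain open.
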